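# Near-Sparsest Control Packets of Unrestricted Length Are Uncomputable for Two-Input Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how few nonzero entries a control packet of unrestricted length needs to bring a given state of a linear plant to the origin. When all modes are unstable, this is the least sparsity with which packetized predictive control survives arbitrary dropouts after the first packet. We prove that, for two-input plants of order $n$ with integer data, no algorithm approximates this number within a factor $O(n^\varepsilon)$, whatever its running time. Here $\varepsilon>0$ is an absolute constant. For two-input plants with $(A^K-2^KI)^d=0$ for some $K$, the best factor that an algorithm can guarantee is $\Theta(d)$. For scalar-input plants in this class, exact computation is possible if $d\le2$, and is impossible for one fixed plant with $d=3$.

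## I. Introduction

In a networked control system, actuator commands travel over a link that may lose them. *Packetized predictive control* (PPC) guards against this by sending a sequence of future inputs, which the actuator plays out until another packet gets through [1], [2]. Longer bursts of dropouts call for longer packets. Nagahara, Quevedo and Østergaard [3] proposed to keep long packets cheap by making them sparse. For scalar-input plants with bounded dropouts, they obtained stability guarantees for packets designed by $\ell^1$-$\ell^2$ and $\ell^0$ optimization. They noted that the number of nonzero entries needed for stability is difficult to estimate. They also listed sparsity bounds, fast algorithms and unbounded dropouts as topics for further work.

This note shows that, with unbounded dropouts, these goals meet a barrier that no amount of computation removes. Let $\sigma(x)$ be the least number of nonzero entries in a packet, of any length, that steers the state $x$ to the origin. Deadbeat control approximates $\sigma(x)$ within the factor $n$. Our main result is that, for two-input plants, no algorithm guarantees a factor $O(n^\varepsilon)$. For every constant $C$ there is even a single two-input plant on which no algorithm guarantees the factor $C$. The plants that we construct satisfy $(A^K-2^KI)^d=0$, and within this class the best factor lies between $\lfloor d/40\rfloor$ and $d$. For a scalar input we prove less: exact computation is possible for $d\le2$ and impossible for $d=3$. All negative results concern the worst case over exactly given states.

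The usual hardness results for sparse optimization limit only *efficient* algorithms. They concern unstructured matrices [4], [5] or the selection of actuators [6]. For an $\ell^1$ cost with bounded inputs, Oishi, Iwata and Nagahara [7] recently gave an explicit horizon that suffices for infinite-horizon optimality, and asked about other costs. For the $\ell^0$ cost with unconstrained inputs, our results rule out such a horizon, even for approximate optimality.

The closest earlier work is on undecidability. Fijalkow *et al.* [8] proved that linear reachability is undecidable when the control set is a finite union of affine subspaces. Boege, Hofer and Kahle [9] proved that it is undecidable whether a multivariate polynomial ideal contains a trinomial. In [10] this is extended to distinguishing $k$ terms from $k+1$. Sparse multiples of univariate polynomials were studied in [11]. Like [8], we encode integer unknowns as time differences. The undecidability results in [8]–[10] are exact statements, and do not give a large approximation gap. A gap of size $s^{o(1)}$ is known to be undecidable for a different problem, that of sparsifying an $s$-term polynomial by an integer shift [12].

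Our main tool is a robust encoding of Diophantine equations by pulse times. It remains sound when most pulses may each be replaced by many pulses with arbitrary real amplitudes. The proof uses Prony's method, and borrows from low-degree testing [13] the idea of checking many projections of one object.

Section II describes the control loop. Section III defines the sparsest packet and shows what can be computed. Section IV proves the impossibility results. Section V gives two examples, and Section VI concludes.

*Notation:* We write $\mathbb N_0=\{0,1,2,\dots\}$ and $\mathbb Z_q=\mathbb Z/q\mathbb Z$. For $P>0$, $\|x\|_P^2=x^\top Px$. The number of nonzero scalar entries of a sequence $\boldsymbol u$ is $\|\boldsymbol u\|_0$. For a Laurent polynomial $v=\sum_tv_tz^t$, $\|v\|_0$ is its number of terms. We write $\mathcal R_d=\mathbb R[s]/(s^d)$, and regard $e^{\theta s}$ as an element of $\mathcal R_d$ through its Taylor series.

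## II. Packetized Predictive Networked Control

Consider the plant
$$x(k+1)=Ax(k)+Bu(k),\qquad x(k)\in\mathbb R^n,\quad u(k)\in\mathbb R^m. \tag{1}$$
At each time the controller sends a packet $\boldsymbol u=(u_0,\dots,u_{N-1})$ over an erasure channel. The packet may depend on the time and on the observed states. A delivered packet overwrites the actuator's buffer, and its elements are applied in order until the next delivery. An exhausted buffer outputs zero. We do not bound $N$ or the number of consecutive dropouts.

**Assumption 1.** The pair $(A,B)$ is rational and reachable, $B$ has full column rank, and every eigenvalue of $A$ has modulus greater than one.

Let $\mathcal P_d$ be the class of plants that satisfy Assumption 1 and
$$(A^K-2^KI)^d=0\quad\text{for some }K\ge1. \tag{2}$$
Their eigenvalues are roots of unity multiplied by two, and their Jordan blocks have size at most $d$.

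## III. Design of Sparse Control Packets

### A. The Sparsest Packet

A packet steers $x$ to the origin if and only if
$$x+\sum_{i=0}^{N-1}A^{-i-1}Bu_i=0. \tag{3}$$
Let $\sigma_N(x)$ be the least value of $\|\boldsymbol u\|_0$ subject to (3), and put
$$\sigma(x)=\min_N\sigma_N(x).$$
Reachability gives $\sigma(x)\le n$. For rational $x$, each $\sigma_N(x)$ is computable by solving a linear system for every support.

Fix $P,Q>0$. For the states $x_i$ predicted from $x$, let
$$J_N(x,\boldsymbol u)=\|x_N\|_P^2+\sum_{i=1}^{N-1}\|x_i\|_Q^2 .$$
The two $\ell^0$ designs discussed in [3] are
$$\min\|\boldsymbol u\|_0\quad\text{subject to}\quad J_N(x,\boldsymbol u)\le\|x\|_W^2, \tag{4}$$
$$\min J_N(x,\boldsymbol u)\quad\text{subject to}\quad\|\boldsymbol u\|_0\le S. \tag{5}$$
For long horizons, both are governed by $\sigma$.

**Proposition 2 (Meaning of $\sigma$).** Under Assumption 1, the following are equivalent for a state $x$ and $S\in\mathbb N_0$.

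(a) $\sigma(x)\le S$.

(b) Some PPC law with at most $S$ nonzero entries per packet keeps the state bounded from $x(0)=x$, for every dropout sequence that delivers the first packet.

(c) For some $W>0$, the optimal value of (4) is at most $S$ for all $N$.

(d) The optimal value of (5) is bounded as $N\to\infty$.

*Proof:* Assume (a). At each time, send the unused part of a sparsest packet. This gives (b). The truncations and zero extensions of this packet have bounded cost, which gives (c). Clearly (c) implies (d).

Under (b), drop every packet after the first. This produces an infinite input with at most $S$ nonzero entries and a bounded trajectory. Under (d), the states of the minimizers are uniformly bounded. So are their inputs, because $B$ has full column rank. A diagonal subsequence then produces an input of the same kind. In either case, the state after the last nonzero input has a bounded orbit under $A$. It is therefore zero, and (a) holds. ∎

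**Remark 3.** The same number is an optimal $\ell^0$ gain in the sense of [14]. Add a scalar disturbance term $x\,w(k)$ to (1), with $x\ne0$, start at the origin, and assume no dropouts. Consider controllers that keep the state bounded for every finitely supported $w$. The least achievable value of $\sup_{w\neq0}\|u\|_0/\|w\|_0$ is $\sigma(x)$. An impulse in $w$ gives the lower bound. For the upper bound, recover $w$ from the states and superpose shifted copies of a sparsest packet. □

### B. What Can Be Computed

For a plant in $\mathcal P_d$, an exponent $K$ in (2) can be found by search. Write $b_1,\dots,b_m$ for the columns of $B$.

**Proposition 4 (Factor $d$).** If (2) holds, then $\sigma_{Kd}(x)\le d\,\sigma(x)$. Hence, on $\mathcal P_d$, a packet within the factor $d$ of the sparsest is computable for rational $x$.

*Proof:* Every power of $A^{-K}$ is a linear combination of $I,A^{-K},\dots,A^{-K(d-1)}$. A nonzero entry at time $\rho+K\tau$, with $0\le\rho<K$, can thus be replaced in (3) by $d$ entries at the times $\rho,\rho+K,\dots,\rho+K(d-1)$. ∎

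For $d\le2$ we use the theorem of Bel'tyukov [15] and Lipshitz [16]. It states that one can decide whether a finite system of linear equations, linear inequalities and divisibility relations between integer linear forms has an integer solution.

**Proposition 5 (Exact computation).** On $\mathcal P_2$, with any number of inputs, $\sigma(x)$ is computable for rational $x$.

*Proof:* Write $2^KA^{-K}=I+Z$. Then $Z^2=0$ and $A^{-K\tau}=2^{-K\tau}(I+\tau Z)$. Thus $\sigma(x)\le S$ if and only if, for some $c_1,\dots,c_S$ chosen among the finitely many vectors $A^{-\rho-1}b_j$ with $0\le\rho<K$,
$$x+\sum_i\lambda_i(I+\tau_iZ)c_i=0$$
has a solution with $\lambda_i\in\mathbb R$ and $\tau_i\in\mathbb N_0$. The $\lambda_i$ may be taken rational. Clearing denominators gives the equivalent integer system
$$\delta x+\sum_i(\lambda_iI+\lambda_i'Z)c_i=0,\qquad\delta>0,\qquad\lambda_i\mid\lambda_i',$$
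with $\lambda_i$ and $\lambda_i'$ both nonnegative or both nonpositive. For each choice of signs, this is decidable by the cited theorem. ∎

## IV. Computability Analysis of Sparse Packets

Fix a recursively enumerable set $\mathcal D\subseteq\mathbb N_0$. By the Davis–Putnam–Robinson–Matiyasevich theorem [17], there is an integer polynomial equation in $\xi=(\xi_1,\dots,\xi_\nu)$ that has an integer solution with $\xi_1=a$ if and only if $a\in\mathcal D$. With extra unknowns for intermediate results, it becomes a system of integer linear equations and product equations $\xi_i\xi_j=\xi_l$. Summing squares then gives a polynomial $F$ of degree at most four such that, for $a\in\mathbb N_0$,
$$a\in\mathcal D\iff F(\xi)=0\ \text{ for some }\xi\in\mathbb Z^\nu\text{ with }\xi_1=a. \tag{6}$$

All our plants have the following form. Let $f\in\mathbb Z[z]$ be a monic divisor of $(z^K-1)^d$, of degree $n$. The state space is $\mathbb R[z,z^{-1}]/(f)$, with basis $1,z,\dots,z^{n-1}$. Let $A$ be multiplication by $2z^{-1}$, and let $b_1=2z^{-1}$. If there is a second input, let $b_2=2z^{-1}\gamma$, where $\gamma\in\mathbb Z[z]$ is not constant modulo $f$.

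Since $f(0)=\pm1$, the matrices have integer entries. The pair $(A,b_1)$ is reachable, and the plant lies in $\mathcal P_d$. Moreover, $A^{-i-1}b_1=(z/2)^i$. Rescaling the inputs in (3) gives
$$\sigma(x)=\min\{\|v'\|_0+\|v\|_0:\ v',v\in\mathbb R[z],\ \ v'+\gamma v\equiv x \pmod f\}, \tag{7}$$
where $v$ is omitted for a scalar input.

Given a modulus $q$ and a class $c\in\mathbb Z_q$, define
$$[v]_c=\sum_{t\in c}v_t\,e^{ts/q}\in\mathcal R_d .$$

**Lemma 6 (Residue classes).** The map $v\mapsto([v]_c)_{c}$ induces a bijection from $\mathbb R[z,z^{-1}]/((z^q-1)^d)$ onto $\mathcal R_d^{\mathbb Z_q}$. It turns products into convolutions over $\mathbb Z_q$, and it preserves rationality in both directions. An array supported on $k$ classes is represented by a polynomial with at most $kd$ terms.

*Proof:* The map is multiplicative. It sends $z^q-1$ to the array with the single entry $e^s-1$ at class $0$, whose $d$th power vanishes. In each class, the $d$ smallest nonnegative exponents give a rational basis of $\mathcal R_d$, by the Vandermonde determinant. The map is therefore onto, and both spaces have dimension $qd$. ∎

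### A. Approximation with Two Inputs

We use the numbers $g(\xi)$ as pulse times, where $\xi$ solves (6) and $g$ runs through a large family of polynomials. We first find linear constraints that these pulses satisfy.

Fix an integer $J\ge1$, and put $d=5J$ and $H=10Jd$. Let $V$ be the space of real polynomials in $\xi$ of degree at most four, and let $D=\dim V$. The monomial basis identifies $V$ with $\mathbb R^D$. Put
$$\Gamma=\{0,\dots,H-1\}^D\subset V .$$
For a function of $g\in V$, let $\partial_h$ denote the derivative in the direction $h\in V$. In particular, $\partial_1$ refers to the constant polynomial $1$.

An array $(U_g)_{g\in\Gamma}$ with entries in $\mathcal R_d$ has a unique interpolant
$$U(g)=\sum_{i<d}\mu_i(g)\,s^i/i!,$$
where each $\mu_i$ is a real polynomial of degree less than $H$ in each coordinate. Call the array *$a$-admissible* if the following hold modulo $s^d$:

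- (A1) $\mu_i$ has total degree at most $i$, for all $i<d$.
- (A2) $\partial_1U=sU$ and $\partial_FU=0$.
- (A3) $\partial_{h_1}\partial_{h_2}\partial_{h_3}\partial_{h_4}U=s^3\,\partial_{h_1h_2h_3h_4}U$ for all affine polynomials $h_1,\dots,h_4$.
- (A4) $s^{d-1-i}\,\partial_{\xi_1}^{\,i}U=a^is^{d-1}$ for $0\le i<d$.

Given (A1), condition (A4) says that the coefficient of $\lambda^i$ in $\mu_i(\lambda\xi_1)$ is $a^i$. In particular, $\mu_0=1$.

These conditions are linear over $\mathcal R_d$. Indeed, (A1) says that $s^{\max(d-k,0)}$ annihilates the coefficient in $U$ of every monomial of degree $k$. In (A3), it suffices to take each $h_i$ from $\{1,\xi_1,\dots,\xi_\nu\}$. Comparing coefficients in $g$, we obtain $E\le(3+(\nu+1)^4+d)H^D$ equations
$$\sum_{g\in\Gamma}\gamma_{\alpha g}U_g=\beta_\alpha(a),\qquad\alpha=1,\dots,E, \tag{8}$$
that together are equivalent to $a$-admissibility. The $\gamma_{\alpha g}\in\mathcal R_d$ are rational and do not depend on $a$. The $\beta_\alpha(a)\in\mathcal R_d$ are rational polynomials in $a$.

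**Lemma 7 (Rigidity).** Let $a\in\mathbb N_0$ and $\eta\in\mathbb R$.

(i) If $F(\xi)=0$ and $\xi_1=a$, then the array $U_g=e^{(\eta+g(\xi))s}$ is $a$-admissible.

(ii) Let $(U_g)$ be $a$-admissible. Suppose that, for at least three quarters of the $g\in\Gamma$, $U_g$ is a real linear combination of at most $J$ exponentials $e^{\theta s}$ with $\theta\in\eta+\mathbb Z$. Then $a\in\mathcal D$.

*Proof:* In (i), $\mu_i(g)=(\eta+g(\xi))^i$ and $\partial_hU=s\,h(\xi)U$. All four conditions follow. We prove (ii) in three steps.

*Step 1: The exponentials extend to an open set.* Call $g\in\Gamma$ *good* if $U_g$ has the stated form. For good $g$, write
$$\mu_i(g)=\sum_{l=1}^{j(g)}w_l\theta_l^i\qquad(i<d),$$
with distinct $\theta_l\in\eta+\mathbb Z$ and nonzero $w_l$. Let $j$ be the largest value of $j(g)$. Since $\mu_0=1$, we have $1\le j\le J$. Define
$$\Pi(g,X)=\det\begin{bmatrix}\mu_0&\mu_1&\cdots&\mu_j\\ \vdots&\vdots&&\vdots\\ \mu_{j-1}&\mu_j&\cdots&\mu_{2j-1}\\ 1&X&\cdots&X^j\end{bmatrix}=\sum_{i=0}^j\Pi_i(g)X^i,$$
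and put $\Delta=\Pi_j$. For $0\le k<d-j$, the polynomial $\sum_i\Pi_i\mu_{k+i}$ is the same determinant with last row $(\mu_k,\dots,\mu_{k+j})$. It vanishes at every good $g$, because all rows then lie in the span of at most $j$ vectors. By (A1), its degree is at most $2Jd=H/5$. A nonzero polynomial of that degree vanishes on at most one fifth of $\Gamma$, by the Schwartz–Zippel lemma [18]. Hence
$$\sum_{i=0}^j\Pi_i(g)\,\mu_{k+i}(g)=0\qquad\text{for all }g\in V,\quad 0\le k<d-j. \tag{9}$$

At a good $g$ with $j(g)<j$, we have $\Delta(g)=0$. At a good $g$ with $j(g)=j$,
$$\Delta(g)=\prod_lw_l\prod_{l<l'}(\theta_l-\theta_{l'})^2\ne0,$$
and the roots of $\Pi(g,\cdot)$ are the $\theta_l$. So $\Delta$ is a nonzero polynomial, also of degree at most $H/5$. The set $\Gamma'$ of good $g$ with $\Delta(g)\ne0$ therefore has density at least $3/4-1/5>1/2$ in $\Gamma$.

On a small ball $\Omega\subset V$ around a point of $\Gamma'$, the roots $\theta_1(g),\dots,\theta_j(g)$ of $\Pi(g,\cdot)$ are real, distinct and analytic. Solving the recurrence (9) gives
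$$U(g)\equiv\sum_{l=1}^jw_l(g)\,e^{s\theta_l(g)}\pmod{s^d},\qquad g\in\Omega, \tag{10}$$
with analytic $w_l$. After shrinking $\Omega$, no $w_l$ vanishes there.

*Step 2: Each exponent is affine in $g$.* Substitute (10) into any of the identities in (A2) and (A3). At each $g\in\Omega$, the result has the form
$$\sum_lR_l(s)e^{s\theta_l}=O(s^d),\qquad \deg R_l\le4 .$$
The left side solves a linear differential equation in $s$ with constant coefficients, of order $5j\le d$. Its initial data are zero, so it vanishes identically, and every $R_l$ is zero. Thus each term $we^{s\theta}=w_le^{s\theta_l}$ satisfies (A2) and (A3) exactly.

The coefficient of $s$ in (A2) gives $\partial_1\theta=1$ and $\partial_F\theta=0$. The coefficient of $s^4$ in (A3) gives $\prod_i\partial_{h_i}\theta=\partial_{h_1h_2h_3h_4}\theta$. Put $\zeta(g)=(\partial_{\xi_1}\theta,\dots,\partial_{\xi_\nu}\theta)$. Every monomial in $V$ is a product of four factors from $\{1,\xi_1,\dots,\xi_\nu\}$. Therefore
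$$\partial_h\theta=h(\zeta)\quad\text{for all }h\in V,\qquad F(\zeta)=0. \tag{11}$$

Next take $h_1=\dots=h_4=h$ in (A3), and write a prime for $\partial_h$. The right side, divided by $e^{s\theta}$, has no $s^2$ term. Comparing coefficients of $s^2$ gives
$$6w''\theta'^2+12w'\theta'\theta''+w\,(3\theta''^2+4\theta'\theta''')=0 .$$
So $\theta''=0$ at every point where $\theta'=0$. At any given point of $\Omega$, we can achieve $\theta'=0$ by adding a constant to $h$. This does not change $\theta''$, because $\partial_1\theta=1$ identically. Hence $\partial_h^2\theta=0$ on $\Omega$ for every affine $h$.

Polarization now gives $\partial_{\xi_i}\zeta_k=0$ for all $i,k$. For any $h\in V$, (11) and the chain rule yield
$$\partial_h\zeta_i=\partial_{\xi_i}\partial_h\theta=\partial_{\xi_i}\big(h(\zeta(g))\big)=0 .$$
Thus $\zeta$ is constant on $\Omega$. We conclude that
$$\theta_l(g)=c_l+g(\zeta^l),\qquad F(\zeta^l)=0,$$
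for constants $c_l\in\mathbb R$ and points $\zeta^l\in\mathbb R^\nu$.

*Step 3: One of these points solves (6).* The polynomial identity
$$\Pi(g,X)=\Delta(g)\prod_{l=1}^j\big(X-c_l-g(\zeta^l)\big) \tag{12}$$
holds on $\Omega$, hence on $V$. It follows that $c_l+g(\zeta^l)\in\eta+\mathbb Z$ for every $l$ and every $g\in\Gamma'$. Since $H$ is even, for each $i$ the grid $\Gamma$ splits into pairs $\{g,g+\xi_i\}$. As $\Gamma'$ has density above $1/2$, it contains one such pair. Subtraction gives $\zeta^l_i\in\mathbb Z$.

Finally, write the product in (12) as $\sum_i\rho_i(g)X^i$. By (9), $\sum_i\rho_i\mu_i=0$ on $V$. Put $g=\lambda\xi_1$ and take the coefficient of $\lambda^j$. By (A1) and (A4), this gives $\prod_l(a-\zeta^l_1)=0$. So some $\zeta^l$ is an integer zero of $F$ with first coordinate $a$. ∎

Lemma 7 involves many constraints and many independent pulse trains. We now realize it with two inputs. One input carries the pulses, and the other corrects boundary errors. Each constraint is repeated so often that violating it is expensive.

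Given an integer $C\ge1$, take $J=8C$, so that $d=40C$. Put
$$T=2CH^D+1,\qquad\omega=ET,\qquad M=8DH\omega d,\qquad S=2M^D,$$
and $G=\{0,\dots,M-1\}^D$. Let
$$Y=\{k^2+2\omega^2k:\ 1\le k\le\omega\}.$$
A nonzero difference of two elements of $Y$ determines both the difference and the sum of their indices $k$. So $Y$ is a Sidon set: all its nonzero differences are distinct. They remain distinct modulo a prime $r>6\omega^3$. Label the elements of $Y$ as $y_{\alpha i}$, with $1\le\alpha\le E$ and $1\le i\le T$.

Choose distinct primes $p_1,\dots,p_D>M+2H$, different from $r$. Put $K=rp_1\cdots p_D$ and $f=(z^K-1)^d$. By the Chinese remainder theorem, a class in $\mathbb Z_K$ is a pair $(g,y)$, with $g\in\prod_i\mathbb Z_{p_i}$ and $y\in\mathbb Z_r$. The points of $G+\Gamma-\Gamma\subset\mathbb Z^D$ have distinct residues. Fix an additive map $\iota:\mathbb Z^D\to\mathbb Z$ such that $\iota(g)$ lies in the class $(g,0)$.

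Using Lemma 6 with $q=K$, define $\gamma$ and the states $x_a$ by
$$[\gamma]_{(-g,\,y_{\alpha i})}=\gamma_{\alpha g}\,e^{-\iota(g)s/K}\quad(g\in\Gamma),\qquad [x_a]_{(g_0,\,y_{\alpha i})}=\beta_\alpha(a)\quad(g_0\in G),$$
with all other entries zero. For every $v$,
$$[\gamma v]_{(g_0,y)}=\sum_{\alpha,i}\sum_{g\in\Gamma}\gamma_{\alpha g}\,e^{-\iota(g)s/K}\,[v]_{(g_0+g,\;y-y_{\alpha i})}. \tag{13}$$
The element $\gamma$ is nonzero and vanishes at the class $(0,0)$, so it is not constant. Multiplying $\gamma$ and $x_a$ by fixed positive integers makes them integral and does not change (7). We use the unscaled elements in the proofs.

**Lemma 8 (Sparse packets from solutions).** If $a\in\mathcal D$, then $\sigma(x_a)\le S$.

*Proof:* Take $\xi$ as in (6), and let
$$v=\sum_{g\in G+\Gamma}z^{\iota(g)+K(g(\xi)+t_0)},$$
where the integer $t_0$ makes all exponents nonnegative. All terms of $v$ lie in classes $(g,0)$. For $g_0\in G$, (13) and Lemma 7(i) give
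$$[\gamma v]_{(g_0,y_{\alpha i})}=\sum_{g\in\Gamma}\gamma_{\alpha g}e^{(\eta+g(\xi))s}=\beta_\alpha(a),$$
where $\eta=\iota(g_0)/K+g_0(\xi)+t_0$.

So $x_a-\gamma v$ is supported on the classes $(g_0,y)$ with $y\in Y$ and $g_0\in(G+\Gamma-\Gamma)\setminus G$. Put $\Lambda=(M+2H)^D-M^D$. By Lemma 6, $x_a-\gamma v$ is represented by a polynomial $v'$ with at most $\Lambda\omega d$ terms. Also
$$\Lambda/M^D\le e^{2HD/M}-1\le4HD/M=1/(2\omega d).$$
Therefore $\|v\|_0+\|v'\|_0\le M^D+\Lambda(1+\omega d)\le2M^D$. ∎

**Lemma 9 (Solutions from nearly sparse packets).** If $\sigma(x_a)\le CS$, then $a\in\mathcal D$.

*Proof:* Let $v'+\gamma v\equiv x_a$, with at most $2CM^D$ terms in total. Say that a term of $v$ *touches* $g_0\in G$ if its class lies in $(g_0+\Gamma)\times\mathbb Z_r$. Say that a term of $v'$ touches $g_0$ if its class lies in $\{g_0\}\times\mathbb Z_r$. Each term touches at most $H^D$ points. Hence some $g_0\in G$ is touched by at most $2CH^D$ terms. Fix this $g_0$.

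Call $y\in Y$ *spoiled* in either of two cases:

- $v'$ has a term in the class $(g_0,y)$;
- $v$ has a term in a class $(g_0+g,y')$ with $g\in\Gamma$, $y'\ne0$ and $y-y'\in Y$.

By the Sidon property, each term touching $g_0$ spoils at most one element of $Y$. Since $T>2CH^D$, every $\alpha$ has an unspoiled $y_{\alpha i}$. By (13), the congruence $v'+\gamma v\equiv x_a$ at the class $(g_0,y_{\alpha i})$ is exactly equation $\alpha$ of (8) for the array
$$U_g=e^{-\iota(g)s/K}\,[v]_{(g_0+g,\,0)},\qquad g\in\Gamma .$$
This array does not depend on $\alpha$, so it is $a$-admissible.

Each $U_g$ is a combination of exponentials $e^{\theta s}$ with $\theta\in\iota(g_0)/K+\mathbb Z$. There are at most $2CH^D$ exponentials in the whole array. So at least three quarters of the entries have at most $8C=J$ of them, and Lemma 7(ii) applies. ∎

We can now state the main result.

**Theorem 10 (Approximation gap).** For every recursively enumerable set $\mathcal D$ there is a constant $c\ge1$ with the following property. For every integer $C\ge1$ one can construct

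- a two-input integer plant in $\mathcal P_{40C}$, of order $n\le cC^c$,
- an integer $S$, and
- integer states $x_a$ whose entries are polynomials in $a\in\mathbb N_0$,

such that
$$a\in\mathcal D\ \Rightarrow\ \sigma(x_a)\le S,\qquad\qquad a\notin\mathcal D\ \Rightarrow\ \sigma(x_a)>CS .$$

*Proof:* The implications are Lemmas 8 and 9. The numbers $\nu$ and $D$ depend only on $\mathcal D$. Hence $d,H,E,T$ and $M$ are bounded by polynomials in $C$. By Bertrand's postulate, the primes can be chosen polynomially bounded too. The same then holds for $n=Kd$. ∎

We say that an algorithm *approximates $\sigma$ within the factor $\rho$* if it always halts and returns a number between $\sigma(x)$ and $\rho\,\sigma(x)$. This includes every algorithm that returns a packet satisfying (3) with at most $\rho\,\sigma(x)$ nonzero entries.

**Corollary 11 (Limits of approximation).** Consider two-input integer plants that satisfy Assumption 1, and integer states.

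(a) There is an absolute constant $\varepsilon>0$ such that no algorithm approximates $\sigma$ within a factor $O(n^\varepsilon)$.

(b) For each $C\ge1$ there is one plant on which no algorithm approximates $\sigma$ within the factor $C$. For this plant, no computable horizon $N(x)$ satisfies $\sigma_{N(x)}(x)\le C\sigma(x)$ for all $x$.

(c) On $\mathcal P_d$, the factor $d$ is achievable. For $d\ge40$, the factor $\lfloor d/40\rfloor$ is not.

*Proof:* Take $\mathcal D$ undecidable, and round $C$ up to an integer. An approximation of $\sigma(x_a)$ within the factor $C$ is at most $CS$ if and only if $a\in\mathcal D$. This proves (b), since $\sigma_N$ is computable. Part (c) follows from Proposition 4 and the choice $C=\lfloor d/40\rfloor$. For (a), take $\varepsilon<1/c$. For large $C$, any fixed multiple of $n^\varepsilon$ is then smaller than $C$. ∎

By Proposition 2 and Remark 3, these limits also apply to the least sparsity that survives unbounded dropouts from a given state, and to the optimal $\ell^0$ gain.

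**Remark 12.** In (7), the polynomial $v'+\gamma v$ is itself an input for the scalar plant $(A,b_1)$. Theorem 10 therefore also covers scalar-input plants whose packets are coded in a dictionary of unit pulses and the shifts of one fixed finite waveform. Sparsity then counts dictionary elements. □

### B. Exact Computation with a Scalar Input

For scalar-input plants and the ordinary $\ell^0$ norm, as in [3], we do not obtain an unbounded gap. We can show, however, that Proposition 5 is sharp.

**Theorem 13 (Scalar input).** For every recursively enumerable set $\mathcal D$ there are a scalar-input integer plant in $\mathcal P_3$, an integer $S$ and integer vectors $x^0,x^1$ such that, for $a\in\mathbb N_0$,
$$\sigma(x^0+ax^1)\le S\iff a\in\mathcal D .$$
In particular, $\sigma$ is uncomputable for one fixed scalar-input plant in $\mathcal P_3$.

*Proof:* Start from the linear and product equations preceding (6), and include the equation $\xi_1=a$. For each product $\xi_i\xi_j=\xi_l$, add an unknown $\xi_h$ and the equation $\xi_h=\xi_i+\xi_j$. Number the equations $\alpha=1,\dots,E$, and put $\xi_j=\tau_j-\tau_0$.

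To a linear equation $\sum_jc_j\xi_j=\beta_\alpha$ assign
$$\Psi_\alpha(\tau;y)=(y-1)\sum_jc_j(y^{\tau_j}-y^{\tau_0}).$$
To a product equation assign $\beta_\alpha=0$ and
$$\Psi_\alpha(\tau;y)=y^{\tau_h}-y^{\tau_i}-y^{\tau_j}+y^{\tau_0}-(y-1)(y^{\tau_l}-y^{\tau_0}).$$
When $\xi_h=\xi_i+\xi_j$, the first four terms equal $y^{\tau_0}(y^{\xi_i}-1)(y^{\xi_j}-1)$. Let $\Psi_0=-\sum_{\alpha\ge1}\Psi_\alpha$ and $\beta_0=-\sum_{\alpha\ge1}\beta_\alpha$. Then $\Psi_\alpha(0;y)=0$ for all $\alpha$, and the system is equivalent to
$$\Psi_\alpha(\tau;y)\equiv\beta_\alpha(y-1)^2\pmod{(y-1)^3},\qquad0\le\alpha\le E. \tag{14}$$

Expand $\Psi_1,\dots,\Psi_E$ into a list of terms $\pm y^{\tau_{j_\ell}+\epsilon_\ell}$, where $1\le\ell\le L$ and $\epsilon_\ell\in\{0,1\}$. Each term has an opposite copy in $\Psi_0$. So it occurs with sign $+$ in some $\Psi_{\alpha_\ell^+}$ and with sign $-$ in some $\Psi_{\alpha_\ell^-}$. Give the index $-\ell$ the same data as $\ell$.

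For each unknown $\tau_j$, with term indices $\ell_1,\dots,\ell_k>0$, form the cycle
$$(\ell_1,\dots,\ell_k,-\ell_1,\dots,-\ell_k).$$
These cycles define a permutation $\pi$ of $\{\pm1,\dots,\pm L\}$. It has no fixed point and satisfies $\pi(-\ell)=-\pi(\ell)$.

Choose distinct primes $p,q>2L$ and $r>E$, and put $K=pqr$. Let $\kappa_p$ be an integer congruent to $1$ modulo $p$ and to $0$ modulo $qr$. Define $\kappa_q$ and $\kappa_r$ likewise. Put
$$o_\ell^+=\kappa_p\ell+\kappa_q\ell+\kappa_r\alpha_\ell^++K\epsilon_\ell,\qquad o_\ell^-=\kappa_p\ell+\kappa_q\pi(\ell)+\kappa_r\alpha_\ell^-+K\epsilon_\ell .$$
These $S=4L$ integers are distinct modulo $K$. Define
$$v_\tau=\sum_\ell z^{K\tau_{j_\ell}}\big(z^{o_\ell^+}-z^{o_\ell^-}\big),\qquad x=v_0+2(z^K-1)^2\sum_{\alpha=0}^E\beta_\alpha z^{\kappa_r\alpha},$$
where $v_0$ means $\tau=0$. Finally, let
$$f=\operatorname{lcm}\big(z^K-1,\ (z^p-1)^2,\ (z^q-1)^2,\ (z^r-1)^3\big).$$
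Then $f$ divides $(z^K-1)^3$, and $x$ is an integer affine function of $a$.

We determine all Laurent polynomials $v\equiv x\pmod f$ with at most $S$ terms, applying Lemma 6 to each modulus. Modulo $z^K-1$, the coefficients in the class of $o_\ell^\pm$ must sum to $\pm1$. This uses all $S$ terms, so
$$v=\sum_\ell\big(z^{o_\ell^++K\tau_\ell^+}-z^{o_\ell^-+K\tau_\ell^-}\big)$$
for some integers $\tau_\ell^\pm$. The congruence modulo $(z^p-1)^2$ holds if and only if $\tau_\ell^+=\tau_\ell^-$ for all $\ell$. The congruence modulo $(z^q-1)^2$ holds if and only if $\tau_{\pi(\ell)}^+=\tau_\ell^-$ for all $\ell$. Together, the first three congruences say exactly that $v=v_\tau$ for some integer vector $\tau$.

For the last congruence, group the indices $\ell$ and $-\ell$. This produces factors $z^\delta+z^{-\delta}$ with $r\mid\delta$, each congruent to $2$ modulo $(z^r-1)^2$. In $v_\tau-v_0$, each is multiplied by some $z^{K\tau_j}-1$, which is divisible by $z^r-1$. Hence
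$$v_\tau-x\equiv2\sum_{\alpha=0}^Ez^{\kappa_r\alpha}\Big(\Psi_\alpha(\tau;z^K)-\beta_\alpha(z^K-1)^2\Big)\pmod{(z^r-1)^3}.$$
The summands lie in different classes modulo $r$. By Lemma 6, the right side vanishes if and only if (14) holds.

Adding a common integer to all $\tau_j$ preserves (14), so the exponents in $v_\tau$ can be made nonnegative. By (7), $\sigma(x)\le S$ if and only if $a\in\mathcal D$. ∎

## V. Examples

The first example shows what a long horizon can save. Take the scalar plant with $f=(z-1)^d$ and the state $x=z^a$, where $a\ge d$. One pulse at time $a$ steers $x$ to the origin, so $\sigma(x)=1$. A nonzero multiple of $(z-1)^d$ has at least $d+1$ terms, by the Vandermonde determinant. Hence $\sigma_N(x)=d$ for $d\le N\le a$, and the bound in Proposition 4 is attained. Here the saving is easy to detect. Theorem 10 shows that, with two inputs, savings of the same order can be impossible to detect.

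The second example shows how the horizon grows. Apply the construction in Theorem 13 to Pell's equation $X^2-aY^2=1$, with $Y$ written as one plus a sum of four squares. The plant is fixed, and the state is affine in $a$. For $a=61$, the least solution has $X=1766319049$. Every sparsest packet for this state contains two pulses whose distance is at least $1766319049\,K$, up to an additive constant that does not depend on $a$.

## VI. Conclusions

We have shown that, when packets may have any length, their minimal sparsity for two-input plants cannot be approximated within a factor $O(n^\varepsilon)$ by any algorithm. For two-input plants in $\mathcal P_d$, the best achievable factor is $\Theta(d)$. For scalar-input plants in $\mathcal P_d$, exact computation is possible up to $d=2$ and fails from $d=3$ on. These results do not affect the stability guarantees of [3], which concern a fixed horizon and bounded dropouts.

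Our plants are large and have repeated eigenvalues, the hard states are exceptional, and the exponent $\varepsilon$ that we obtain is very small. It remains open here whether an unbounded approximation gap holds for a scalar input without a dictionary. We also do not know the best exponent $\varepsilon$, or whether $\sigma$ is computable for all diagonalizable plants.

## References

[1] A. Bemporad, "Predictive control of teleoperated constrained systems with unbounded communication delays," in *Proc. IEEE Conf. Decision and Control*, 1998.

[2] D. E. Quevedo and D. Nešić, "Input-to-state stability of packetized predictive control over unreliable networks affected by packet-dropouts," *IEEE Trans. Autom. Control*, vol. 56, no. 2, 2011.

[3] M. Nagahara, D. E. Quevedo, and J. Østergaard, "Sparse packetized predictive control for networked control over erasure channels," *IEEE Trans. Autom. Control*, vol. 59, no. 7, 2014. arXiv:1307.8242.

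[4] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, vol. 24, 1995.

[5] E. Amaldi and V. Kann, "On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems," *Theoret. Comput. Sci.*, vol. 209, 1998.

[6] A. Jadbabaie, A. Olshevsky, G. J. Pappas, and V. Tzoumas, "Minimal reachability is hard to approximate," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[7] Y. Oishi, T. Iwata, and M. Nagahara, "Infinite-horizon sparse optimal control: Solution through a finite-horizon subproblem and its receding-horizon implementation," arXiv:2608.17464, 2026.

[8] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, and J. Worrell, "On the decidability of reachability in linear time-invariant systems," in *Proc. HSCC*, 2019. arXiv:1802.06575.

[9] T. Boege, A. Hofer, and T. Kahle, "Trinomial containment in polynomial ideals is undecidable," arXiv:2608.31162, 2026.

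[10] "Containment of polynomials with at most $k$ terms in ideals is undecidable for every $k\ge3$," arXiv:2612.30885, 2026.

[11] M. Giesbrecht, D. S. Roche, and H. Tilak, "Computing sparse multiples of polynomials," *Algorithmica*, vol. 64, 2012. arXiv:1009.3214.

[12] S. Chillara, C. Grichener, and A. Shpilka, "On hardness of testing equivalence to sparse polynomials under shifts," in *Proc. STACS*, 2023.

[13] R. Rubinfeld and M. Sudan, "Robust characterizations of polynomials with applications to program testing," *SIAM J. Comput.*, vol. 25, 1996.

[14] S. Schuler, C. Ebenbauer, and F. Allgöwer, "$\ell_0$-system gain and $\ell_1$-optimal control," in *Proc. IFAC World Congress*, 2011.

[15] A. P. Bel'tyukov, "Decidability of the universal theory of natural numbers with addition and divisibility," *Zap. Nauchn. Sem. LOMI*, vol. 60, 1976.

[16] L. Lipshitz, "The Diophantine problem for addition and divisibility," *Trans. Amer. Math. Soc.*, vol. 235, 1978.

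[17] Y. V. Matiyasevich, *Hilbert's Tenth Problem*. MIT Press, 1993.

[18] J. T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities," *J. ACM*, vol. 27, 1980.
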